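# LIME Meets Deep Attention: A Path Formula with Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME is routinely applied to transformers, but a formula linking its output to attention has been derived only for one layer, for heavily padded documents without repeated words, and at infinite bandwidth. What does LIME compute on a deep model? We prove that, up to a controlled error, it computes a weighted integral of attention × value × gradient along an explicit path. The result allows any depth, skip connections, non-linearities, attention masks, repeated words, and any bandwidth. For a fixed network and $T$ distinct tokens, the $\ell^1$ error is $O(1/T)$ for smooth encoders, $O((\log T)^{L-1}/T)$ for smooth causal models with $L$ layers, and $O(T^{-1/2})$ for ReLU encoders on average over their biases. All three rates are sharp. For one layer, our result corrects the formula of Lopardo, Precioso and Garreau and settles the corrected form of their conjecture on repeated words.

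## 1. Introduction

The prediction of a transformer (Vaswani et al., 2017) can be explained by reading its attention weights, by differentiating it, or by removing words and observing the effect, as LIME does (Ribeiro et al., 2016). The three approaches often disagree. To understand why, one would like to express all of them through the same internal quantities.

Lopardo et al. (2024) started this program for one attention layer with $K$ heads. Their Theorem 5.1 concerns $T=N^\epsilon$ distinct tokens padded to length $N=T_{\max}$, where $0<\epsilon<1$. At infinite bandwidth, it approximates the LIME coefficient of word $j$ by

$$
\frac{3}{2K}\sum_{i=1}^K\ \sum_{t:\,\xi_t=j}\Big(\alpha_t^{(i)}u_t^{(i)}-\alpha_{h,t}^{(i)}u_{h,t}^{(i)}\Big). \tag{1}
$$

Here $\alpha_t$ is an attention weight, $u_t$ is a value after the final linear map, and $h$ refers to the replacement token `[UNK]`. The remainder is printed with a positive exponent; their proof indicates that $O(N^{-\min(2-\epsilon,\,3/2)})$ is meant. They conjecture that repeated words can be allowed if multiplicities are small compared with $T$, and they leave open depth, skip connections, and non-linearities such as ReLU.

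We remove all of these restrictions and determine the order of the error. The construction places each token and its replacement at the same position, with masses $p$ and $1-p$. LIME is then close to an average over $p$ of the gradient with respect to these masses. This also reveals that Eq. (1) needs two corrections: the factor $3/2$ should be $1$, and the values must be centered.

**Summary of the paper.** Section 2 defines the model and Section 3 its mass gradient. Section 4 contains the main result (Theorem 4.1), its ReLU version (Theorem 4.2), the lower bounds (Theorem 4.3), and the single-layer case (Corollary 4.4). Sections 5 and 6 discuss limitations and open questions. Complete proofs are in the Appendix.

### 1.1 Related work

**Theory of LIME.** Mardaoui and Garreau (2021) identify the large-sample limit of LIME for text, which is the object we study. For images, Garreau and Mardaoui (2021) connect LIME with integrated gradients (Sundararajan et al., 2017), exactly for linear models and experimentally beyond them. The closest work is that of Lopardo et al. (2024), whose treatment of several layers is experimental. We know of no later extension of their theorem.

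**Path formulas.** Integrating a gradient along the diagonal is a classical device for the Shapley value (Owen, 1972; Aumann and Shapley, 1974) and for semivalues (Dubey et al., 1981). Many-player limits appear in recent work on neural operators (Stiller et al., 2026) and data valuation (Tamine et al., 2026). We also borrow two ideas about regression. Symmetric least-squares attributions are shifted averages of marginal contributions (Ruiz et al., 1998), and a regression slope is a weighted average of derivatives (Yitzhaki, 1996).

**Attention and gradients.** Hao et al. (2021) and Chefer et al. (2021) propose explanations that combine attention with gradients. Abnar and Zuidema (2020) multiply attention matrices across layers, and a product of this kind governs our error. Weighted tokens are standard when transformers are viewed as maps on measures (Furuya et al., 2024), and Liaw et al. (2026) use continuous attention masks for leave-one-out attribution. Li et al. (2023) prove first-order stability of transformers under the change of one input. We need such bounds up to third order. We obtain them from a random tree reminiscent of the interaction graphs of Graham and Méléard (1997).

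## 2. Attention-based classifier

### 2.1 General description

A document is a sequence $\xi_1,\dots,\xi_T$ of words from $[d]=\{1,\dots,d\}$, with $d\ge2$. Word $j$ occurs $m_j\ge1$ times, and $m=\max_jm_j$. The network acts on a finite set of positions containing $[T]$. The additional positions hold padding or special tokens; they carry no word and are never perturbed. One of them, denoted $\star$, is the classification token.

There are $L$ layers with $K$ heads each. Every position $s$ has a state $x_s$, initially its embedding. In a given head, $s$ sees a fixed non-empty set of positions $t$, assigns them logits $\sigma_{st}(x_s,x_t)$, and forms the softmax average $o_s$ of the values $V(x_t)$. Its next state is $\Phi(x_s,o_s^{(1)},\dots,o_s^{(K)})$. The maps may vary with the layer and the head. The final state at $\star$ is the real number $f(\xi)$.

The usual choices are a scaled dot product for $\sigma$ and a linear map for $V$. Skip connections, normalization, feed-forward blocks and the classification head are part of $\Phi$.

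### 2.2 Attention on a mixed document

For $z\in\{0,1\}^d$, let $X_z$ be the document in which each word $j$ with $z_j=0$ is replaced by `[UNK]`. We extend $z\mapsto f(X_z)$ to $[0,1]^d$.

At each position $t\le T$, place two tokens: the original token $(t,1)$ with mass $z_{\xi_t}$, and its replacement $(t,0)$ with mass $1-z_{\xi_t}$. Each has its usual embedding. Every other position holds one token of mass $1$. Write $\mu_b$ for the mass of token $b$.

For tokens $a,b$ at positions $s,t$, set $g_{ab}=\exp\sigma_{st}(x_a,x_b)$ if $s$ sees $t$, and $g_{ab}=0$ otherwise. With $v_b=V(x_b)$, each head computes

$$
\kappa_{ab}=\frac{g_{ab}}{\sum_c\mu_cg_{ac}},\qquad o_a=\sum_b\mu_b\kappa_{ab}v_b. \tag{2}
$$

Thus $\kappa_{ab}$ is the attention per unit of mass. The denominator is positive because the masses at each position add up to one. All tokens are then updated by $\Phi$. Let $F(z)$ be the final state at $\star$. A token of mass zero affects no other token, so

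$$F(z)=f(X_z)\qquad\text{for all }z\in\{0,1\}^d.$$

### 2.3 Assumptions

Fix $B\ge1$ and a stochastic matrix $P$ indexed by positions. We assume the following in every layer and head, for all $z\in[0,1]^d$.

- **(A1)** We have $\|v_b\|\le B$. The maps $\sigma_{st},V,\Phi$ are $C^3$ near the points where they are evaluated, and at these points their first three differentials have Euclidean operator norm at most $B$. In the first layer, no regularity of $\sigma_{st}$ or $V$ is required.
- **(A2)** We have $\kappa_{ab}\le BP_{st}$ for tokens $a,b$ at positions $s,t$.

If the logits lie in $[-\Lambda,\Lambda]$ and all heads use the same mask, then (A2) holds with $B=e^{2\Lambda}$ and $P_{s,\cdot}$ uniform on the positions seen by $s$. Other choices of $P$ accommodate uneven attention.

A standard transformer with fixed weights, bounded embeddings, smooth activations, and a positive stabilizing constant in its layer normalization satisfies both assumptions with $B$ **independent of the document length**. Indeed, $o_a$ is a convex combination of values, so all states remain in a compact set that does not depend on $T$.

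We measure the attention available to word $j$ by

$$w_j^s=\sum_{t:\,\xi_t=j}P_{st},\qquad w=w^\star .$$

Two cases are of special interest. For an *encoder* in which every position sees the same $N$ positions, the rows of $P$ are equal and $w_j=m_j/N$. For a *causal model*, the positions are $[T+1]$, with $\star=T+1$ and $P_{st}=\mathbb 1_{t\le s}/s$.

## 3. Gradient-based explanations

With the incoming states held fixed, Eq. (2) gives $\partial o_a/\partial\mu_b=\kappa_{ab}(v_b-o_a)$. The masses enter the computation nowhere else, so the chain rule yields

$$
\partial_jF=\sum_{\text{layers, heads}}\ \sum_a\ \sum_{t:\,\xi_t=j}
\Big\langle\nabla_{o_a}F,\ \kappa_{a,(t,1)}\big(v_{(t,1)}-o_a\big)-\kappa_{a,(t,0)}\big(v_{(t,0)}-o_a\big)\Big\rangle. \tag{3}
$$

Here $\nabla_{o_a}F$ is the gradient computed by backpropagation. We use Eq. (3) along the diagonal and write

$$\gamma_j(p)=\partial_jF(p\mathbf 1),\qquad 0\le p\le1 .$$

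For a given $p$, one backward pass on at most twice the original number of tokens gives all the $\gamma_j(p)$. Unlike the usual integrated gradients, this path leaves the embeddings unchanged.

## 4. Perturbation-based explanations

### 4.1 Reminder on LIME

LIME draws the number $k$ of retained words uniformly from $\{0,\dots,d-1\}$, and then draws $Z\in\{0,1\}^d$ uniformly subject to $|Z|=k$. Its cosine kernel with bandwidth $\nu\in(0,\infty]$ gives this sample the weight $\psi(k/d)$, where

$$\psi(p)=\exp\big(-(1-\sqrt p)^2/(2\nu^2)\big).$$

The limit coefficients $\beta\in\mathbb R^d$ (Mardaoui and Garreau, 2021) are defined by

$$
(\beta_0,\beta)=\arg\min\ \mathbb E\Big[\psi(|Z|/d)\,\big(F(Z)-\beta_0-\beta^\top Z\big)^2\Big]. \tag{4}
$$

The minimizer is unique because $0$ and all the basis vectors have positive probability.

### 4.2 Limit explanations for deep models

Let $R$ have density proportional to $\psi$ on $[0,1]$, and define

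$$
\rho(p)=\frac{\psi(p)\,p(1-p)}{\int_0^1\psi(x)\,x(1-x)\,dx},\qquad
\tau(p)=\frac{\operatorname{Cov}(R,\mathbb 1_{R\ge p})}{\operatorname{Var}R}. \tag{5}
$$

Both are probability densities. For $\tau$, this holds because non-decreasing functions of $R$ have non-negative covariance and $\int_0^1\mathbb 1_{R\ge p}\,dp=R$. Our approximation of $\beta_j$ is

$$
I_j=\int_0^1\rho(p)\gamma_j(p)\,dp+\frac1d\sum_{i=1}^d\int_0^1\big(\tau(p)-\rho(p)\big)\gamma_i(p)\,dp. \tag{6}
$$

Throughout, $c_\nu$ and $C_\nu$ are positive constants depending only on $\nu$.

**Theorem 4.1 (LIME meets deep attention).** *Assume (A1) and (A2). There is an absolute constant $c$ such that the following bounds hold with $C=C_\nu(2BK)^{cL}$.*

*(a) If the rows of $P$ are equal, then for every word $j$,*

$$
|\beta_j-I_j|\le C\Big(w_j^2+\big(w_j+\tfrac1d\big)\|w\|_2^2\Big). \tag{7}
$$

*In particular, $\|\beta-I\|_1\le3C\|w\|_2^2$.*

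*(b) For arbitrary $P$,*

$$
\|\beta-I\|_1\le C\eta,\qquad\text{where}\quad \eta=\frac1d+\sum_{\ell=0}^{L-1}\sum_s(P^\ell)_{\star s}\|w^s\|_\infty. \tag{8}
$$

*For a causal model, $\eta\le 2Lm\,(1+\log(T+1))^{L-1}/T$.*

The proof is in Appendix A. Its main step bounds a mixed derivative of $F$ by the probability that a branching random walk with transitions $P$ meets the corresponding words. The error is then controlled by the chance of meeting one word twice.

Four consequences stand out.

(i) At infinite bandwidth, $\rho=\tau=6p(1-p)$, and therefore

$$\beta_j\approx\int_0^16p(1-p)\,\gamma_j(p)\,dp .$$

By Eq. (3), **LIME averages attention × centered value × gradient** along the path, summed over layers and heads.

(ii) A finite bandwidth changes the kernel and adds **an offset common to all words**, the second term of Eq. (6). This offset can change the signs of the coefficients but not their order.

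(iii) For an encoder, the $\ell^1$ error is $O(mT/N^2)$. The natural size of $\|\beta\|_1$, attained by linear models, is $T/N$. The error relative to that scale is **$O(m/N)$, with or without padding**.

(iv) Given $B$ and $K$, the constant does not depend on the embedding dimension. For an encoder with bounded multiplicities, the error tends to zero even when $L$ is a small multiple of $\log N$.

### 4.3 ReLU networks

Now let each $\Phi$ be a composition of smooth maps and ReLU units. A unit replaces one coordinate $u$ by $\max(u+\theta,0)$, and its bias $\theta$ is shared by all tokens. For $0<\delta\le1$, the *softplus version* of the network uses $\delta\log(1+e^{(u+\theta)/\delta})$ instead.

**Theorem 4.2 (LIME meets ReLU).** *Let the biases of the units be independent, with densities bounded by $B$, and fix all other parameters. Suppose that, almost surely, (A1) for the smooth maps and (A2) hold for the network and all its softplus versions, with deterministic $B$ and $P$. Then $I$ is almost surely well defined, and*

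$$\mathbb E\|\beta-I\|_1\le C'\sqrt\eta .$$

*If the rows of $P$ are equal, then $\mathbb E\|\beta-I\|_1\le C'\|w\|_1\|w\|_2$. The constant $C'$ depends only on $\nu,B,K,L$ and the number of composed maps.*

By the compactness argument of Section 2.3, this covers any trained ReLU transformer of the usual form once its biases receive a small independent uniform perturbation. The proof is in Appendix D.

### 4.4 Sharpness

**Theorem 4.3 (Matching lower bounds).** *The following hold for single-head networks with states of dimension at most three, satisfying our assumptions with an absolute constant $B$.*

*(a) Fix any document, any $P$ and any $L\ge1$. If $\nu<\infty$, some smooth network has*

$$\|\beta-I\|_1\ge c_\nu\sum_s(P^{L-1})_{\star s}\|w^s\|_2^2 .$$

*The right side equals $c_\nu\|w\|_2^2$ for equal rows. For a causal model with distinct tokens and fixed $L$, it has order $(\log T)^{L-1}/T$. If $\nu=\infty$ and the rows are equal, some smooth network has error at least $\|w\|_1\|w\|_2^2/10$.*

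*(b) Consider an encoder with $d=T$ even. Some one-layer network with a single ReLU unit, whose bias is uniform on $[-1,1]$, has $\mathbb E\|\beta-I\|_1\ge c_\nu\|w\|_1\|w\|_2$.*

*(c) In the setting of (b), let $\nu<\infty$ and let $d$ be large enough in terms of $\nu$. There are two smooth one-layer networks with identical $F$ and $\nabla F$ on the diagonal whose LIME coefficients differ by at least $c_\nu\|w\|_2^2$ in $\ell^1$.*

This is proved in Appendix E. For an unpadded encoder, $(m/T)^2\le\|w\|_2^2\le m/T$. Thus, at every bandwidth, **the worst-case error for smooth networks tends to zero if and only if $m=o(T)$**. Part (c) shows that, for finite $\nu$, no other formula built from $F$ and $\nabla F$ on the diagonal has a better rate.

### 4.5 The single-layer model

We return to the model of Lopardo et al. (2024). By linearity, one head suffices. For $t\in[N]$, let $g_t$ be the exponentiated logit for the classification query, and let $u_t$ be the scalar value. Let $g_{h,t}$ and $u_{h,t}$ be their counterparts in the fully masked document; they agree with $g_t$ and $u_t$ for $t>T$. Put

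$$\alpha_t=\frac{g_t}{\sum_sg_s},\qquad \alpha_{h,t}=\frac{g_{h,t}}{\sum_sg_{h,s}},\qquad r=\frac{\sum_sg_{h,s}}{\sum_sg_s},\qquad f_h=\sum_t\alpha_{h,t}u_{h,t}.$$

Eq. (3) becomes

$$
\gamma_j(p)=\sum_{t:\,\xi_t=j}\frac{\alpha_t\big(u_t-\bar u(p)\big)-r\alpha_{h,t}\big(u_{h,t}-\bar u(p)\big)}{p+(1-p)r},
\qquad \bar u(p)=\frac{pf(\xi)+(1-p)rf_h}{p+(1-p)r}. \tag{9}
$$

**Corollary 4.4 (One layer).** *Suppose that $|u_t|,|u_{h,t}|\le C_0$ and $0<c_0\le g_t,g_{h,t}\le C_0$ for all $t$. Let $T\le N$ be arbitrary. If the tokens are distinct, then $\beta_j=I_j+O(N^{-2})$. For arbitrary multiplicities,*

$$
\beta_j=\sum_{t:\,\xi_t=j}\Big[\alpha_t\big(u_t-f(\xi)\big)-\alpha_{h,t}\big(u_{h,t}-f(\xi)\big)\Big]+O\Big(\frac{(m_j+T/d)\,T}{N^2}\Big). \tag{10}
$$

*The implied constants depend only on $c_0,C_0,\nu$.*

The remainder $N^{-2}$ is smaller than $N^{-\min(2-\epsilon,\,3/2)}$ for every $\epsilon\in(0,1)$. The remainders in Eq. (10) sum to $O(T^2/N^2)$, which is negligible against $T/N$ whenever $T=o(N)$. In the padded regime, the corrected formula therefore holds **without any condition on multiplicities**. Appendix F proves the corollary and gives a counterexample to Eq. (1).

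## 5. Limitation

Our constants are worst-case and grow exponentially with depth. The bounds are small only when attention is spread over many words, and Theorem 4.3 shows that this restriction cannot be dropped. The ReLU result averages over the biases. This is also needed: in the example of Theorem 4.3(b), the error has order $\|w\|_1$ for biases just below zero. Finally, we study the population coefficients without feature selection, we identify words with tokens, and we report no experiments.

## 6. Conclusion and future work

When attention is spread over many words, the LIME explanation of a transformer is close to an explicit path integral of its attention weights, values and gradients. We have found the order of the error for smooth encoders, smooth causal models and ReLU encoders. It remains to measure the constants on trained models, and to find a formula for ReLU networks that is valid for every choice of biases.

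---

# Appendix

**Organization of the Appendix.** Appendix A deduces Theorem 4.1 from two propositions, which are proved in Appendices B and C. Appendices D, E and F treat Theorem 4.2, Theorem 4.3 and Corollary 4.4. Three elementary lemmas are gathered in Appendix G.

## A. Proof of Theorem 4.1

**Preliminaries.** For a multiset $J$ of words, $\partial_J$ is the corresponding mixed derivative. We write $J+J'$ for the union with multiplicities, and abbreviate $\{j,i,i\}$ to $jii$. Eqs. (4) and (6) define linear maps $F\mapsto\beta(F)$ and $F\mapsto I(F)$ on $C^1([0,1]^d)$.

**Reduction to two estimates.** The first estimate does not involve attention. It allows a random $F$, for later use with ReLU networks.

**Proposition A.1 (LIME for a smooth function).** *Let $F$ be a possibly random $C^3$ function on $[0,1]^d$ such that $D_J=\sup_z\mathbb E|\partial_JF(z)|$ is finite for $1\le|J|\le3$. Set*

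$$\varepsilon_j=D_{jj}+\sum_iD_{jii}+\frac1d\Big(\sum_iD_{ji}+\sum_{i,i'}D_{jii'}\Big).$$

*Then*

$$\mathbb E|\beta_j(F)-I_j(F)|\le C_\nu\Big(\varepsilon_j+\frac1d\sum_i\varepsilon_i\Big), \tag{11}$$

$$\mathbb E\|\beta(F)\|_1+\mathbb E\|I(F)\|_1\le6\sum_jD_j. \tag{12}$$

For the second estimate, take the complete ternary tree of depth $\ell$ and label its root by a position $s$. Given a vertex labeled $t$, label its three children independently according to $P_{t,\cdot}$. A *non-root* vertex with label $t\le T$ carries the word $\xi_t$. Let $q_s^\ell(J)$ be the probability that the multiset of carried words contains $J$. In particular, $q_s^\ell(\varnothing)=1$. Write $q=q_\star^L$.

**Proposition A.2 (Derivatives of a transformer).** *Under (A1) and (A2), there is an absolute constant $c$ such that $|\partial_JF(z)|\le(2BK)^{cL}q(J)$ for all $z\in[0,1]^d$ and $1\le|J|\le3$.*

The tree of depth $L$ has $n\le3^{L+1}$ non-root vertices. Below, fixed powers of $n$ are absorbed into $C$.

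**Equal rows.** The non-root labels are independent and identically distributed, so a union bound gives

$$q(J)\le n^3\prod_{j\in J}w_j. \tag{13}$$

With $W=\|w\|_1\le1$, Proposition A.2 implies

$$\varepsilon_j\le C\big(w_j^2+w_j\|w\|_2^2+w_jW/d+w_jW^2/d\big).$$

Since $W^2\le d\|w\|_2^2$, we have $w_jW/d\le w_j^2+\|w\|_2^2/d$ and $w_jW^2/d\le w_j\|w\|_2^2$. So $\varepsilon_j$ is bounded by the right side of Eq. (7), and its average over $j$ is at most $3C\|w\|_2^2/d$. Part (a) follows from Eq. (11).

**General $P$.** Let $\chi$ be the probability that some word is carried twice. A tree carries at most $n$ different words, so counting tuples gives

$$
\sum_jq(jj)+\sum_{j,i}q(jii)\le2n^2\chi,\qquad
\sum_jq(j)+\sum_{j,i}q(ji)+\sum_{j,i,i'}q(jii')\le3n^3. \tag{14}
$$

Reveal the labels one at a time, in breadth-first order. Given the past, a vertex whose parent has label $s$ repeats an earlier word with probability at most $n\|w^s\|_\infty$. The label of a parent at depth $\ell$ has law $(P^\ell)_{\star,\cdot}$. Summing over vertices gives $\chi\le n^2\eta$. Hence $\sum_j\varepsilon_j\le C\eta$, and Eq. (8) follows from Eq. (11).

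**Causal models.** Put $\lambda=\sum_{t\le T+1}1/t\le1+\log(T+1)$. Expanding $P^\ell$ gives

$$
\sum_s\frac{(P^\ell)_{\star s}}{s}=\frac1{T+1}\sum_{T+1\ge t_1\ge\dots\ge t_\ell\ge1}\frac1{t_1\cdots t_\ell}\in\Big[\frac{\lambda^\ell}{\ell!\,(T+1)},\ \frac{\lambda^\ell}{T+1}\Big]. \tag{15}
$$

Together with $\|w^s\|_\infty\le m/s$ and $1/d\le m/T$, this gives the stated bound on $\eta$. ∎

## B. Proof of Proposition A.1

**Sketch of the proof.** We express $\beta$ exactly through average marginal contributions, replace each of them by a derivative on the diagonal, and then replace sums by integrals.

**Exact expressions.** Let $Q$ be the law of $Z$ reweighted by $\psi(|Z|/d)$. Put $R_d=|Z|/d$, $Y=Z-R_d\mathbf 1$, and $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/d$. Given $|Z|=k$, the vector $Y$ has mean zero and covariance $c_k\Pi$, where

$$c_k=\frac{k(d-k)}{d(d-1)}.$$

We have $\beta^\top Z=R_d\sum_j\beta_j+(\Pi\beta)^\top Y$, and $Y$ is orthogonal to every function of $|Z|$. Problem (4) therefore splits in two:

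$$
\sum_j\beta_j=\frac{\operatorname{Cov}_Q(R_d,F(Z))}{\operatorname{Var}_QR_d},\qquad
\Pi\beta=\frac{\mathbb E_Q[YF(Z)]}{\mathbb E_Q[c_{|Z|}]}. \tag{16}
$$

For $1\le k\le d-1$ and $j\in H\subseteq[d]$ with $|H|\le2$, define

$$\Delta_j(k,H)=\mathbb E_S\big[F(\mathbf 1_{S\cup\{j\}})-F(\mathbf 1_S)\big],$$

where $S$ is a uniform subset of $[d]\setminus H$ of size $k-1$. Introduce two probability vectors on $\{1,\dots,d-1\}$:

$$\rho_k\propto\psi(k/d)\,k(d-k),\qquad \tau_k=\frac{\operatorname{Cov}_Q(R_d,\mathbb 1_{|Z|\ge k})}{d\operatorname{Var}_QR_d}.$$

The $\tau_k$ add up to one because $\sum_k\mathbb 1_{|Z|\ge k}=dR_d$.

For $i\ne j$, each of the events $(Z_i,Z_j)=(0,1)$ and $(Z_i,Z_j)=(1,0)$ has probability $c_k$ given $|Z|=k$. The second identity in Eq. (16) thus gives

$$\beta_j-\beta_i=\sum_k\rho_k\big(\Delta_j(k,\{i,j\})-\Delta_i(k,\{i,j\})\big). \tag{17}$$

Next, $\frac1d\sum_j\Delta_j(k,\{j\})$ is the difference between the means of $F(Z)$ given $|Z|=k$ and given $|Z|=k-1$. Writing $\mathbb E[F(Z)\mid|Z|]$ as a telescoping sum in the first identity gives

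$$\sum_j\beta_j=\sum_k\tau_k\sum_j\Delta_j(k,\{j\}). \tag{18}$$

These quantities determine $\beta$, since

$$\beta_j=\frac1d\sum_{i\ne j}(\beta_j-\beta_i)+\frac1d\sum_i\beta_i. \tag{19}$$

As $\mathbb E|\Delta_j(k,H)|\le D_j$, we get $\mathbb E|\beta_j|\le D_j+\frac2d\sum_iD_i$. Eq. (6) gives the same bound for $\mathbb E|I_j|$. This proves Eq. (12).

**Moving to the diagonal.** Write

$$\Delta_j(k,H)=\int_0^1\mathbb E_S\,\partial_jF(\mathbf 1_S+x\mathbf 1_{\{j\}})\,dx,$$

and let $n=d-|H|$. If $n\ge1$, then $n\ge d/3$ and $|(k-1)/n-k/d|\le1/d$. Lemma G.1 replaces all coordinates outside $H$ by $(k-1)/n$, at an expected cost of at most

$$2\sum_iD_{jii}+\frac6d\sum_{i,i'}D_{jii'}.$$

Moving from the resulting point to $(k/d)\mathbf 1$ along a segment costs at most $\sum_{i\in H}D_{ji}+\frac1d\sum_iD_{ji}$. If $n=0$, only this second move is needed. In all cases,

$$\mathbb E|\Delta_j(k,H)-\gamma_j(k/d)|\le6\varepsilon_j+\sum_{i\in H\setminus\{j\}}D_{ji}. \tag{20}$$

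**From sums to integrals.** We have $\mathbb E|\gamma_j'(p)|\le\sum_iD_{ji}\le d\varepsilon_j$. Integration by parts and Lemma G.2 give

$$\mathbb E\Big|\sum_k\rho_k\gamma_j(k/d)-\int\rho\gamma_j\Big|\le C_\nu\varepsilon_j,$$

and likewise for $\tau$. Combining this with Eqs. (17), (18) and (20),

$$\mathbb E\Big|\beta_j-\beta_i-\int\rho\,(\gamma_j-\gamma_i)\Big|\le C_\nu(\varepsilon_i+\varepsilon_j)+2D_{ij},\qquad
\mathbb E\Big|\sum_i\beta_i-\sum_i\int\tau\gamma_i\Big|\le C_\nu\sum_i\varepsilon_i .$$

Substitute into Eq. (19). The integrals add up to $I_j$, and $\frac1d\sum_iD_{ij}\le\varepsilon_j$. This proves Eq. (11). ∎

## C. Proof of Proposition A.2

In this section, $\lesssim$ hides a factor $(2BK)^{O(1)}$ with an absolute exponent. Let $x_a^\ell$ be the state of token $a$ after layer $\ell$, and let $s$ be its position. We show by induction that, for a suitable $A=(2BK)^{O(1)}$,

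$$\|\partial_Jx_a^\ell\|\le A^{\ell|J|}q_s^\ell(J),\qquad1\le|J|\le3. \tag{21}$$

For $\ell=0$, the states do not depend on $z$. Assume Eq. (21) for $\ell-1$, and put $\Lambda=A^{\ell-1}\ge1$. All derivatives below are evaluated at an arbitrary fixed point $z^0$.

**Composition.** The chain rule reads

$$\partial_J\phi(u)=\sum D^r\phi(u)\big[\partial_{J_1}u,\dots,\partial_{J_r}u\big], \tag{22}$$

where the sum runs over the at most five partitions of the entries of $J$ into non-empty blocks. Suppose that the first three differentials of $\phi$ are $\lesssim1$. By Lemma G.3(ii), the bounds

$$\|\partial_Ju\|\lesssim\Lambda^{|J|}q_s^\ell(J),\qquad1\le|J|\le3, \tag{23}$$

then pass from $u$ to $\phi(u)$.

**Attention.** Fix a head. For a token $b$ at a position $t$ seen by $s$, define

$$y_{ab}(z)=\frac{g_{ab}(z)}{g_{ab}(z^0)}\,\big(1,v_b(z)\big),\qquad U_a(z)=\sum_b\kappa_{ab}(z^0)\,\mu_b(z)\,y_{ab}(z).$$

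If $\ell=1$, then $y_{ab}$ is a constant of norm $\lesssim1$. Otherwise it is a function of $(x_a^{\ell-1},x_b^{\ell-1})$ whose value and first three differentials at the base point are $\lesssim1$, by (A1). Apply Eq. (22), and use Lemma G.3(ii) separately on the factors belonging to $a$ and to $b$. For $0\le|J|\le3$, this gives

$$\|\partial_Jy_{ab}\|\lesssim\Lambda^{|J|}\sum_{J'+J''=J}q_s^{\ell-1}(J')\,q_t^{\ell-1}(J'').$$

The mass $\mu_b$ lies in $[0,1]$ and is either constant or affine in $z_{\xi_t}$ with slope $\pm1$. Each position holds at most two tokens. By the product rule and (A2),

$$
\|\partial_JU_a\|\lesssim\Lambda^{|J|}\sum_{J'+J''=J}q_s^{\ell-1}(J')\sum_tP_{st}\Big[q_t^{\ell-1}(J'')+\mathbb 1_{\xi_t\in J''}\,q_t^{\ell-1}(J''-\{\xi_t\})\Big],
$$

where the indicator is zero at positions without a word. By Lemma G.3(iii), the sum over $t$ is at most $4q_s^\ell(J'')$. Parts (i) and (ii) of that lemma now show that $U_a$ satisfies Eq. (23).

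**Conclusion.** The output $o_a$ is the second component of $U_a$ divided by the first. At $z^0$, the first component equals $1$ and the second has norm at most $B$. The differentials of the quotient map are therefore $\lesssim1$, and $o_a$ satisfies Eq. (23).

So does $x_a^{\ell-1}$, by induction and Lemma G.3(i). Composing with $\Phi$ gives $\|\partial_Jx_a^\ell\|\le A_0\Lambda^{|J|}q_s^\ell(J)$, where $A_0=(2BK)^{O(1)}\ge1$ depends on neither $A$ nor $\ell$. Taking $A=A_0$ proves Eq. (21). ∎

## D. Proof of Theorem 4.2

Here $C'$ may change from line to line. Let $F_\delta$ be the output of the softplus version. We regard $\delta\in(0,1]$ as an extra variable with index $0$. For a multiset $J$ in $\{0\}\cup[d]$, define $q_s^\ell(J)$ by deleting the zeros from $J$. Lemma G.3 remains valid.

Call a random function $u(\delta,z)$ *$(s,\ell)$-regular* if, at every $(\delta,z)$,

$$\|\partial_Ju\|\le C'q_s^\ell(J)\ \text{ a.s. for }|J|=1,\qquad
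\mathbb E\|\partial_Ju\|\le C'\delta^{2-|J|}q_s^\ell(J)\ \text{ for }|J|=2,3.$$

We claim that the state at position $s$ after layer $\ell$ is $(s,\ell)$-regular, and we follow the induction of Appendix C.

**Smooth steps.** Each term in that proof is a product of an almost surely bounded coefficient and derivatives of total order at most $|J|\le3$. At most one of these derivatives has order greater than one. Bound the first derivatives almost surely, bound $\kappa_{ab}$ by $BP_{st}$, and take the expectation of the remaining factor. As $\delta\le1$, the same inequalities show that attention and smooth composition preserve regularity.

**Softplus steps.** Put $\varsigma(u,\delta)=\delta\phi(u/\delta)$, where $\phi(x)=\log(1+e^x)$. With $x=u/\delta$, its first partial derivatives are $\phi'(x)\in[0,1]$ and $\phi(x)-x\phi'(x)\in[0,\log2]$. A partial derivative of order $r\in\{2,3\}$ is $\delta^{1-r}$ times a combination of $\phi''(x)$ and $\phi'''(x)$ with polynomial coefficients. Since $|\phi'''(x)|\le\phi''(x)\le e^{-|x|}$,

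$$\|D^r\varsigma(u,\delta)\|\le C'\delta^{1-r}e^{-|u|/(2\delta)}.$$

The input $u$ of a unit depends only on earlier biases, so it is independent of the unit's own bias $\theta$. The density bound then gives

$$\mathbb E\|D^r\varsigma(u+\theta,\delta)\|\le C'\delta^{2-r},\qquad r=2,3. \tag{24}$$

Apply Eq. (22) to the regular pair $(u+\theta,\delta)$. There are three kinds of terms.

- The term with one block is controlled because $D\varsigma$ is bounded.
- For $|J|\ge2$, the term with $|J|$ blocks contains only first derivatives of the pair, and Eq. (24) applies.
- For $|J|=3$, a term with two blocks is controlled by $\|D^2\varsigma\|\le C'/\delta$ and the expectation of its single second derivative.

With Lemma G.3(ii), this proves the claim.

**Comparing two smoothings.** Regularity gives $\mathbb E|\partial_0\partial_jF_\delta|\le C'q(j)$. Integrating in the smoothing parameter, for $0<\delta'<\delta$,

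$$\mathbb E|\partial_j(F_\delta-F_{\delta'})(z)|\le C'\delta\,q(j).$$

Apply Eq. (12) to $F_\delta-F_{\delta'}$ and Eq. (11) to $F_\delta$. Using Eq. (14) with $\chi\le n^2\eta$ in general, and Eq. (13) for equal rows, we obtain

$$
\mathbb E\|\beta(F_{\delta'})-I(F_{\delta'})\|_1\le C'
\begin{cases}
\delta+\eta/\delta&\text{in general},\\
\delta\|w\|_1+\|w\|_2^2+\|w\|_1\|w\|_2^2/\delta&\text{for equal rows.}
\end{cases} \tag{25}
$$

**Removing the smoothing.** As $\delta'\to0$, we have $F_{\delta'}\to F$ pointwise, and so $\beta(F_{\delta'})\to\beta(F)$. For fixed $p$, almost surely none of the finitely many ReLU arguments vanishes at $p\mathbf 1$. On this event, $F$ is differentiable at $p\mathbf 1$, and the chain rule gives $\nabla F_{\delta'}(p\mathbf 1)\to\nabla F(p\mathbf 1)$.

By Fubini's theorem, almost surely this holds for almost every $p$. The gradients are uniformly bounded, so $I(F)$ is well defined and $I(F_{\delta'})\to I(F)$. Fatou's lemma extends Eq. (25) to $F$.

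In general, take $\delta=\min(1,\sqrt\eta)$ and note that $\eta\le L+1$. For equal rows, take $\delta=\|w\|_2$ and use $\|w\|_2\le\|w\|_1$; if $w=0$, any $\delta$ will do. ∎

## E. Proof of Theorem 4.3

We use constant logits $\sigma_{st}=\log P_{st}$, hiding $t$ from $s$ when $P_{st}=0$. Then $\kappa_{ab}=P_{st}$. We take $V$ to be the identity and give the embedding $0$ to positions without a word. All the networks below satisfy (A1) with an absolute constant. From Eqs. (5) and (6), any $C^1$ function satisfies

$$\sum_jI_j(F)=\int_0^1\tau(p)\,\frac{d}{dp}F(p\mathbf 1)\,dp=\frac{\operatorname{Cov}(R,F(R\mathbf 1))}{\operatorname{Var}R}. \tag{26}$$

**Part (a).** For $\omega\in\{-1,1\}^d$, embed $(t,1)$ as $(\omega_{\xi_t},0)$ and $(t,0)$ as $(0,\omega_{\xi_t})$. Let the first $\Phi$ multiply the two coordinates of the attention output. Let every later $\Phi$ return the attention output. The network computes

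$$F_\omega(z)=\sum_s(P^{L-1})_{\star s}\Big(\sum_j\omega_jw_j^sz_j\Big)\Big(\sum_j\omega_jw_j^s(1-z_j)\Big).$$

Its average over all signs is

$$\bar F(z)=\sum_s(P^{L-1})_{\star s}\sum_j(w_j^s)^2z_j(1-z_j).$$

This function vanishes on $\{0,1\}^d$, so $\beta(\bar F)=0$. By linearity and the triangle inequality, some $F_\omega$ has error at least $|\sum_jI_j(\bar F)|$. By Eq. (26), this equals

$$\frac{|\operatorname{Cov}(R,R(1-R))|}{\operatorname{Var}R}\ \sum_s(P^{L-1})_{\star s}\|w^s\|_2^2 .$$

It remains to check that the covariance is non-zero. For an independent copy $R'$ of $R$,

$$\operatorname{Cov}(R,R(1-R))=\tfrac12\,\mathbb E\big[(R-R')^2(1-R-R')\big].$$

The reflection $(p,p')\mapsto(1-p',1-p)$ reverses the sign of the integrand. When $p+p'>1$, it decreases both coordinates, and hence decreases the density, since $\psi$ is strictly increasing for $\nu<\infty$. The covariance is therefore strictly negative.

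For a causal model with distinct tokens, $1/(2s)\le\|w^s\|_2^2\le1/s$, and Eq. (15) gives the claimed order.

For $\nu=\infty$ and equal rows, add a third coordinate, equal to $1/2$ for $(t,1)$ and to $-1/2$ for $(t,0)$, and multiply all three coordinates. The average $\bar F$ still vanishes on $\{0,1\}^d$, and

$$\bar F(p\mathbf 1)=\|w\|_1\|w\|_2^2\;p(1-p)(p-\tfrac12).$$

We conclude with Eq. (26), since $12\int_0^1p(1-p)(p-\frac12)^2\,dp=\frac1{10}$.

**Part (b).** Let $\omega_j=(-1)^j$. Embed $(t,1)$ as $\omega_{\xi_t}$ and $(t,0)$ as $0$. The attention output is $y=\omega^\top z/N$, which vanishes on the diagonal and satisfies $|y|\le1/2$. Given $|Z|=k$, the variable $y=y(Z)$ is symmetric, with variance $c_kd/N^2$.

Take $F=\max(y+\theta,0)$. For $\theta<0$, this function vanishes near the diagonal, so $I=0$. By Eq. (16),

$$\|\beta-I\|_1\ge\omega^\top\beta=\frac{N\,\mathbb E_Q[y\max(y+\theta,0)]}{\mathbb E_Q[c_{|Z|}]}. \tag{27}$$

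Integrating $y\max(y+\theta,0)$ over $\theta\in[-1,0]$ with density $1/2$ gives $\max(y,0)^3/4$. By symmetry and Jensen's inequality,

$$\mathbb E\|\beta-I\|_1\ge\frac{N\,\mathbb E_Q|y|^3}{8\,\mathbb E_Q[c_{|Z|}]}\ge\frac{d^{3/2}}{8N^2}\sqrt{\mathbb E_Q[c_{|Z|}]}.$$

The unweighted mean of $c_{|Z|}$ is $(d+1)/(6d)$, so $\mathbb E_Q[c_{|Z|}]\ge\psi(0)/6$. Since $d^{3/2}/N^2=\|w\|_1\|w\|_2$, part (b) follows. As $\theta\uparrow0$, the right side of Eq. (27) tends to $\|w\|_1/2$, which justifies the remark in Section 5.

**Part (c).** The functions $0$ and $y^2$ have the same values and gradients on the diagonal. By Eq. (16),

$$\sum_j\beta_j(y^2)=\|w\|_2^2\cdot\frac d{d-1}\cdot\frac{\operatorname{Cov}_Q(R_d,R_d(1-R_d))}{\operatorname{Var}_QR_d}.$$

As $d\to\infty$, $R_d$ converges in law to $R$. The last factor thus tends to the non-zero limit found in part (a). ∎

## F. Proof of Corollary 4.4

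Take the positions $[N]\cup\{\star\}$, and let each of them see $[N]$ through the classification query. Then (A1) and (A2) hold with $P_{st}=1/N$ for $t\in[N]$, and with $B$ depending only on $c_0,C_0$. For distinct tokens, $w_j=1/N$ and $\|w\|_2^2=d/N^2$, so Eq. (7) gives the remainder $O(N^{-2})$.

In general, $w_j\le T/N$ and $\|w\|_2\le T/N\le1$. Eq. (7) therefore gives

$$\beta_j-I_j=O\big((m_j+T/d)\,T/N^2\big).$$

Let $b_j$ be the main term of Eq. (10). Only $T$ positions change under masking, so $r=1+O(T/N)$ and $f_h=f(\xi)+O(T/N)$. Moreover, $r\in[c_0/C_0,C_0/c_0]$, and all attention weights are $O(1/N)$. Eq. (9) then gives $\gamma_j(p)=b_j+O(m_jT/N^2)$, uniformly in $p$. Since $\rho$ and $\tau$ are probability densities and $\sum_im_i=T$,

$$I_j=b_j+O\big((m_j+T/d)\,T/N^2\big).\qquad∎$$

### F.1 Discussion of Eq. (1)

Lopardo et al. (2024) work with the proxy

$$\beta_j^\infty=3\,\mathbb E[F(Z)\mid Z_j=1]-\frac3d\sum_i\mathbb E[F(Z)\mid Z_i=1].$$

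We have $\mathbb P(Z_j=1)=(d-1)/(2d)$ and $\mathbb E[c_{|Z|}]=(d+1)/(6d)$. So Eq. (16) with $\nu=\infty$ gives the exact relation

$$\beta^\infty=\frac{d+1}{d-1}\,\Pi\beta ,$$

through which our results also describe their proxy.

Now take one head, $d=T$ even, $\xi_t=t$, and a zero key matrix. Choose the word embeddings so that $u_t-u_{h,t}=(-1)^t$ for $t\le T$; the positional terms cancel in this difference. Then $F$ is affine, and

$$\beta_j=\frac{(-1)^j}{N},\qquad\beta_j^\infty=\frac{d+1}{d-1}\cdot\frac{(-1)^j}{N}.$$

Eq. (1) instead gives $\frac32(-1)^j/N$. The discrepancy has order $1/N$, which exceeds the intended remainder. The factor $3/2$ comes from treating the number of removed words as still uniform after conditioning on the presence of a word.

Centering is needed too. Adding the same constant to all values leaves $\beta$ and $\beta^\infty$ unchanged, but shifts Eq. (1) by a multiple of $\alpha_t-\alpha_{h,t}$.

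## G. Technical results

The first lemma is a martingale form of Lindeberg's replacement argument.

**Lemma G.1 (Averaging over subsets of fixed size).** *Let $G$ be a possibly random $C^2$ function on $[0,1]^n$ with $\sup_z\mathbb E|\partial_{ii'}G(z)|\le E_{ii'}$. Let $S$ be an independent uniform subset of $[n]$ of size $r$. Then*

$$\mathbb E\Big|\mathbb E_SG(\mathbf 1_S)-G\big(\tfrac rn\mathbf 1\big)\Big|\le2\sum_iE_{ii}+\frac2n\sum_{i\ne i'}E_{ii'}.$$

*Proof.* The case $n=1$ is trivial. Otherwise, reveal the coordinates of $\mathbf 1_S$ in a uniformly random order, and let $M_l$ be the conditional expectation of $\mathbf 1_S$ after $l$ steps. This martingale runs from $M_0=\frac rn\mathbf 1$ to $M_{n-1}=\mathbf 1_S$ inside $[0,1]^n$.

In an increment $\Gamma=M_{l+1}-M_l$, the newly revealed coordinate moves by at most $1$, and the unrevealed ones move by equal amounts so as to preserve the sum. Hence $\|\Gamma\|_1\le2$. The law of $\Gamma$ is invariant under permutations of the coordinates, so

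$$\mathbb E\,\Gamma_i^2\le\frac4n,\qquad\mathbb E|\Gamma_i\Gamma_{i'}|\le\frac4{n(n-1)}\quad(i\ne i').$$

Expand $G(M_{l+1})$ around $M_l$ with integral remainder. Given $G$, the linear term has mean zero. Since $G$ is independent of the martingale, the remainder has expected absolute value at most $\frac12\sum_{i,i'}E_{ii'}\,\mathbb E|\Gamma_i\Gamma_{i'}|$. Sum over the $n-1$ steps. ∎

**Lemma G.2 (Discrete and continuous kernels).** *For all $d\ge2$ and $x\in[0,1]$,*

$$\Big|\sum_{k\le dx}\rho_k-\int_0^x\rho\Big|+\Big|\sum_{k\le dx}\tau_k-\int_0^x\tau\Big|\le\frac{C_\nu}d.$$

*Proof.* If $\phi$ has total variation at most $A$, then $\frac1d\sum_{k=0}^{d-1}\phi(k/d)$ is within $A/d$ of $\int_0^1\phi$. The function $\psi$ is monotone with values in $[\psi(0),1]$. So this estimate applies, with an absolute $A$, to $\psi(p)p^r$ multiplied by the indicator of any interval, for $r=0,1,2$.

The denominators that occur are $\frac1d\sum_k\psi(k/d)$, $\frac1d\sum_k\psi(k/d)\frac kd(1-\frac kd)$, $\operatorname{Var}_QR_d$, and their continuous counterparts. All are at least $1/16$ when $\psi=1$, and hence at least $\psi(0)/16$ in general. For the variances, use $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$.

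This proves the claim for $\rho$. It also shows that $|d\tau_k-\tau(k/d)|\le C_\nu/d$. Finally, $\tau$ is $C_\nu$-Lipschitz and $\tau(0)=0$, so the same Riemann sum estimate applied to $\tau\mathbb 1_{[0,x]}$ completes the proof. ∎

**Lemma G.3 (Tree inequalities).** *For all positions $s$ and multisets $J,J'$:*

*(i) $q_s^{\ell-1}(J)\le q_s^\ell(J)$ for $\ell\ge1$.*

*(ii) $q_s^\ell(J)\,q_s^\ell(J')\le9\,q_s^\ell(J+J')$ for $\ell\ge0$ and $|J|+|J'|\le3$.*

*(iii) For $\ell\ge1$ and every word $j$,*

$$\sum_tP_{st}\,q_t^{\ell-1}(J)\le q_s^\ell(J),\qquad\sum_{t:\,\xi_t=j}P_{st}\,q_t^{\ell-1}(J)\le q_s^\ell(J+\{j\}).$$

*Proof.* For (i), delete the last generation of the tree.

Part (ii) is immediate for $\ell=0$. Otherwise, call a child of the root together with its descendants a *branch*. The three branches are independent and identically distributed. If the tree contains $J$, then some set of $|J|$ branches contains $J$, and there are at most three such sets. So the first $|J|$ branches contain $J$ with probability at least $q_s^\ell(J)/3$. Likewise, the last $|J'|$ branches contain $J'$ with probability at least $q_s^\ell(J')/3$. These two groups of branches are disjoint, so the events are independent, and together they imply that the tree contains $J+J'$.

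In (iii), the first sum is the probability that the strict descendants of the root's first child contain $J$. The second is the probability that, in addition, this child carries $j$. ∎
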